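\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Part}{\mathcal{P}}
\newcommand{\fhat}{\widehat f}
\newcommand{\one}{\mathbf{1}}

\title{The exact price of forgetting the density\\ in $\ell_p$-based Laplacian regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With unlimited unlabeled data, $\ell_p$-based Laplacian regularization penalizes the energy $\int\|\nabla f\|_2^p\mu^2$, where $\mu$ is the density of the covariates. Consider noisy regression over the unit ball of this energy, for a bounded density $\mu\ge b$ on the $d$-dimensional cube. We determine the smallest factor by which an estimator that does not know $\mu$ must exceed, in the worst case, the minimax risk with $\mu$ known. The answer covers every dimension and every integer $p\ge2$, and has three regimes. For $d=1$ the factor is only $\log(1/b)$, so no one-dimensional example can show a polynomial benefit from knowing the density. For $d\ge2$ it is $b^{-4d/(p(d+2))}$, with one exception. For the classical choice $p=2$ in dimension $d\ge3$, it is the smaller power $b^{-(2d+1)/(d+3)}$. The first two results are sharp up to constants, and the third up to powers of $\log(1/b)$. One supervised estimator attains all the upper bounds. The lower bounds hold for every estimator, and use smooth densities that are finely layered along the level sets of the regression function.
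\end{abstract}

\section{Introduction}

Unlabeled data help in regression when the distribution of the covariates says something about the regression function. Graph-based methods exploit such a link by penalizing differences across the edges of a similarity graph. El Alaoui, Cheng, Ramdas, Wainwright and Jordan~\cite{ECRWJ} showed that on a large geometric random graph with vertex density $\mu$, the $\ell_p$ version of this penalty converges to a multiple of
\begin{equation}\label{eq:energy}
I_p(f)=\int\|\nabla f(x)\|_2^p\,\mu^2(x)\,dx .
\end{equation}
The weight $\mu^2$ lets $f$ vary quickly where the data are sparse. Its influence disappears at $p=\infty$, while interpolation degenerates for $p\le d$. On these grounds they recommended $p=d+1$.

This recommendation presumes that it is costly to forget $\mu$. The evidence in~\cite[Section 5]{ECRWJ} is a one-dimensional problem in which the density drops to a small value $b$ on a short interval. With $n$ noisy labels, the error of the $\ell_2$ estimator is bounded there by $n^{-2/3}$, and that of the $\ell_\infty$ estimator by $b^{-4/3}n^{-2/3}$. These are upper bounds for two particular methods, so they do not tell us what the information in $\mu$ is worth. Later and parallel work either fixes $b$ and a smoothness bound on $\mu$, or gives separations for particular families of distributions (see Section~\ref{sec:related}).

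The goal of this paper is to find out exactly how far the separation can be pushed. We let the estimator that forgets $\mu$ be the best possible, and the example the worst possible. The resulting ratio of risks is denoted by $\Pi$ and called the \emph{price of forgetting}.

\paragraph{Our contributions:}
For all $d\ge1$ and all integers $p\ge2$, once $n$ exceeds a fixed power of $1/b$, we show that
\[
\Pi\asymp
\begin{cases}
\log(1/b) & \text{if } d=1,\\[2pt]
b^{-\frac{4d}{p(d+2)}} & \text{if } d=2, \text{ or } d\ge3 \text{ and } p\ge3,\\[2pt]
b^{-\frac{2d+1}{d+3}}\ \text{ up to powers of }\log(1/b) & \text{if } d\ge3 \text{ and } p=2 .
\end{cases}
\]
The first line shows that the example of~\cite{ECRWJ} cannot be upgraded to a polynomial lower bound against all supervised estimators. The second shows that such a bound does hold from dimension two onward, and identifies its exponent. The third shows that the $2$-Laplacian behaves differently from every other integer exponent. There, a density that makes estimation easy forces every function of small energy to have structure that can be exploited without knowing the density.

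\section{Statistical model}

Let $\Omega=(0,1)^d$, let $p\ge2$ be real, and fix a constant $\mu_{\max}\ge5$. For $b\in(0,1/4]$, let $\M_b$ be the set of probability densities on $\Omega$ with $b\le\mu\le\mu_{\max}$. Each density defines a function class
\[
\F_p(\mu)=\{f\in W^{1,p}(\Omega):\ |f|\le1,\ I_p(f)\le1\}.
\]
We observe $n\ge2$ independent pairs $(x_i,y_i)$ with $x_i\sim\mu$ and $y_i=f(x_i)+\xi_i$, where $\xi_i\sim N(0,1)$ is independent of $x_i$. Writing $\|g\|_\mu^2=\int g^2\mu$, set
\[
R_n(\fhat,\mu)=\sup_{f\in\F_p(\mu)}\E\|\fhat-f\|_\mu^2,
\qquad
R_n(\mu)=\inf_{\fhat}R_n(\fhat,\mu).
\]
The estimator in the definition of $R_n(\mu)$ may be tailored to $\mu$. As in~\cite{ECRWJ}, this models an infinite supply of unlabeled data. The price of forgetting is
\begin{equation}\label{eq:price}
\Pi=\inf_{\fhat}\ \sup_{\mu\in\M_b}\ \frac{R_n(\fhat,\mu)}{R_n(\mu)}\ \ge1 .
\end{equation}
Here $\fhat$ may depend on $p$ and $b$, but not on $\mu$.

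\paragraph{Notation}
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $(p,d,\mu_{\max})$, and $c$, $C$, $C_0$ denote such constants. We write $|\cdot|$ for the Euclidean norm, and put $\Lambda=\log(1/b)>1$ and $L=b^{-2/p}$. Every $f\in\F_p(\mu)$ satisfies the unweighted bound
\begin{equation}\label{eq:unweighted}
\|\nabla f\|_{L^2(\Omega)}\le\|\nabla f\|_{L^p(\Omega)}\le L .
\end{equation}

\section{Sharp bounds on the price}

We begin with the line, where no relation between $n$ and $b$ is needed.

\begin{theorem}\label{thm:one}
If $d=1$ and $p\ge2$, then $\Pi\asymp\log\min\{1/b,\,n\}$.
\end{theorem}

Our second result covers all $p\ge2$ in the plane and all $p\ge3$ in higher dimensions. In particular, it covers the whole non-degenerate range $p>d$.

\begin{theorem}\label{thm:generic}
Let $d\ge2$ and $p\ge3d/(d+1)$. There is a constant $C_0$ such that for $n\ge b^{-C_0}$,
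\[
\Pi\asymp b^{-\frac{4d}{p(d+2)}} .
\]
\end{theorem}

The only integer exponent that remains is $p=2$.

\begin{theorem}\label{thm:two}
Let $d\ge3$ and $p=2$. There is a constant $C_0$ such that for $n\ge b^{-C_0}$,
\[
\Lambda^{-1}\,b^{-\frac{2d+1}{d+3}}\ \lesssim\ \Pi\ \lesssim\ \Lambda^{2}\,b^{-\frac{2d+1}{d+3}} .
\]
\end{theorem}

The proofs are given in the appendices, and they establish two further properties. First, all three upper bounds are attained by one histogram estimator on a data-driven dyadic partition, which uses none of $\mu$, $p$ and $b$. Second, the lower bounds remain valid if the supremum in~\eqref{eq:price} is restricted to $C^\infty$ densities, and if $\fhat$ is also given any prescribed finite number of unlabeled points.

\section{Insights and consequences}

\subsection{One-dimensional examples cannot give a polynomial gap}

After rescaling, the example of~\cite{ECRWJ} is an instance of our model with $d=1$ and $p=2$, except that its error is measured at the design points. By Theorem~\ref{thm:one}, a supervised estimator comes within a factor $O(\log(1/b))$ of the minimax risk for that density and for every other one. Any polynomial loss of the $\ell_\infty$ estimator on the line is therefore due to the choice of penalty.

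The reason is that a cluster on the line is an interval. A supervised learner can search for its endpoints, and pays a logarithm for each. In the plane, two clusters can interlock so that describing their boundary takes polynomially many bits.

\subsection{For $p\ge3$, the unweighted bound cannot be improved}

The simplest supervised strategy keeps only the bound~\eqref{eq:unweighted}. Its risk is $O((L^d/n)^{2/(d+2)})$, whereas $R_n(\mu)\gtrsim n^{-2/(d+2)}$ for every $\mu\in\M_b$. Theorem~\ref{thm:generic} says that both extremes occur on the same densities. Once known, these densities are as easy as the uniform one. While unknown, they are as hard as the whole unweighted ball of radius $L$.

This quantifies the tradeoff described in~\cite{ECRWJ}. The exponent of the price is proportional to $1/p$. At the recommended value $p=d+1$ it equals $4d/((d+1)(d+2))$, which is $2/3$ in the plane and tends to zero as $d$ grows.

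\subsection{The $2$-Laplacian is exceptional for $d\ge3$}

At $p=2$, the formula of Theorem~\ref{thm:generic} would give the exponent $2d/(d+2)$. The true exponent is strictly smaller, for instance $7/6$ in place of $6/5$ when $d=3$. It still exceeds one, so knowing $\mu$ can be worth more than the density contrast $1/b$ itself.

The obstruction is the chain rule. If $f$ has small energy, then so does every Lipschitz function of the pair $(x,f(x))$. Hence $R_n(\mu)$ can be small only if the graph of $f$ is a simple subset of $\R^{d+1}$. This extra dimension turns the usual denominator $d+2$ into $d+3$.

\section{Main ideas of the proofs}

All our upper bounds on risks come from histograms. For a finite partition $\Part$ of $\Omega$, define
\[
\A_\mu(u,\Part)=\sum_{Q\in\Part}\min_{a\in\R}\int_Q(u-a)^2\mu+\frac{|\Part|}{n}.
\]
We call the first term the \emph{error} of the partition. For the lower bounds on $\Pi$, we need densities that look identical in a finite sample but call for different partitions.

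\paragraph{Hiding the geometry}
Let $m:\Omega\to(0,1/2]$ satisfy $\int m\ge1/4$, with $m\equiv1/2$ if $d=1$. Call a Lipschitz function $h:\Omega\to[0,1/2]$ \emph{admissible} if
\begin{itemize}
\item $b^2\int|\nabla h|^p\le2^{-p-5}$, and
\item almost every point has a neighborhood on which $m$ is constant and $h$ is either constant or smooth with $\nabla h\ne0$.
\end{itemize}
Let $\nabla^hu$ be the component of $\nabla u$ orthogonal to $\nabla h$, so that $\nabla^hu=\nabla u$ where $\nabla h=0$. Define
\[
\bar\mu=\frac{b+m}{\int(b+m)},\qquad
\mathcal U(h)=\Big\{u\in W^{1,p}(\Omega):\ \int m\,|\nabla^hu|^p\le1,\ \|\nabla u\|_{L^p}\le L\Big\}.
\]

\begin{lemma}\label{lem:hide}
Let $\mathcal H$ be a finite family of functions that are admissible for the same $m$. Suppose that
\begin{itemize}
\item[(i)] under the design density $\bar\mu$, every estimator satisfies $\max_{h\in\mathcal H}\E_h\|\fhat-h\|_{\bar\mu}^2\ge S$;
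\item[(ii)] for each $h\in\mathcal H$ there is a partition $\Part$ with $\A_{\bar\mu}(u,\Part)\le T$ for all $u\in\mathcal U(h)$.
\end{itemize}
Then $\Pi\gtrsim S/T$. This remains true for $C^\infty$ densities, and for estimators that receive $N<\infty$ additional unlabeled points.
\end{lemma}

To prove the lemma, we concentrate the mass $m$ on thin random sheets that follow the level sets of $h$. A small perturbation of $h$ is constant on each sheet, so its energy involves only the weight $b^2$. Any variation along the sheets is charged at the much larger weight $m$.

\paragraph{Choosing the geometry}
For $d\ge2$, we take two interlocking regions of high density, with many small islands in the gap between them. The function $h$ is constant on each of the two regions. Its transition layer may pass on either side of each island, which creates one unknown bit per island. A learner who knows $\mu$ sees where each island belongs, and pools its labels accordingly.

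Two difficulties arise when $p<d$. The transition layer carries too much mass to be ignored, so we arrange for each of its level sets to be well connected. For $p=2$, the layer must moreover be so light that it no longer ties the islands to their regions. We restore these ties with narrow necks, at a logarithmic cost in energy.

\paragraph{The upper bound for $p=2$}
Using test functions built from $f$, we show that when $R_n(\mu)$ is small, $f$ is locally close to a function with few values. Since $\mu\ge b$, the transitions between these values occupy little volume. A thin transition of large area would violate~\eqref{eq:unweighted}. The transitions therefore have small area, and a dyadic partition resolves them cheaply.

\section{Related work}\label{sec:related}

Slep\v{c}ev and Thorpe~\cite{ST} established when discrete minimizers converge to minimizers of~\eqref{eq:energy}. Calder~\cite{Cal} proved consistency at $p=\infty$, and showed that modified edge weights restore the dependence on $\mu$. Green, Balakrishnan and Tibshirani~\cite{GBT1,GBT2} obtained minimax rates for Laplacian methods when the density is regular and bounded away from zero. The second of these papers also bounds from below the risk of kernel smoothing and least squares on a clustered example. It points to density-weighted Sobolev balls as a natural but difficult model.

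Lower bounds against all supervised estimators are known under cluster, manifold and density-sensitive assumptions~\cite{SNZ,Niy,ASW}. The closest is that of Azizyan, Singh and Wasserman~\cite{ASW}. They attach each of many tendrils to one of two plates, by a link that the labeled sample misses, and our islands descend from this idea. Their marginals are singular, and they do not bound how large the gap can be. To our knowledge, the order of the ratio~\eqref{eq:price} was not known for any $d$ and finite $p$.

Comparing with a learner who knows the marginal, one marginal at a time, is standard in classification~\cite{BLP,DSS}. Golovnev, P\'al and Sz\"or\'enyi~\cite{GPS} found the sharp gap for coordinate projections on the Boolean cube. Dughmi and Pour~\cite{DP} trace such gaps to marginals that cannot be told apart from samples, which is also the mechanism of Lemma~\ref{lem:hide}. G\"opfert et al.~\cite{Gop} discuss how this benchmark differs from one with finitely many unlabeled points.

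Several tools are borrowed. Layered media are classical in homogenization~\cite{Mil}. Our estimator is a variant of dyadic CART~\cite{Don}, analyzed by the method of Barron and Cover~\cite{BC}. Appendix~\ref{app:upper} uses tent functions of $f$ to approximate $f$ by a step function, and then integrates the distance to the steps. Both devices appear in the improved Cheeger inequality of Kwok et al.~\cite{KLLOT}, and the second is the Modica--Mortola argument from the theory of phase transitions~\cite{Mod}. We need a version that is localized in space.

\section{Conclusion and open problems}

Under the smoothness assumption behind $\ell_p$-based Laplacian regularization, knowing the density is worth a logarithmic factor on the line and an explicit polynomial factor in higher dimensions.

Two gaps remain. We have not determined the power of the logarithm in Theorem~\ref{thm:two}. We have also not treated the non-integer exponents $2<p<3d/(d+1)$. Optimizing the bound~\eqref{eq:layer} below suggests that the exponent there is the smaller of $\frac{4d}{p(d+2)}$ and $\frac{d+1+2d/p}{d+3}$, but we have no proof.

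Our benchmark is the minimax risk with $\mu$ known exactly, and our hard densities oscillate on scales that depend on $n$. It would be interesting to know when penalized least squares on a finite graph attains this benchmark, and how many unlabeled points it needs.

\appendix

\section{Standard tools and the upper bound in Theorem~\ref{thm:generic}}\label{app:tools}

A partition is \emph{dyadic} if it is obtained from $\Omega$ by repeatedly splitting a cube into $2^d$ equal cubes.

\begin{lemma}\label{lem:hist}
Let $|f|\le1$.
\begin{itemize}
\item[(a)] The histogram estimator on a partition $\Part$ has risk at most $5\A_\mu(f,\Part)$.
\item[(b)] There is an estimator, depending only on the data, whose risk is $\lesssim\min\{\A_\mu(f,\Part):\Part\text{ dyadic}\}$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) On each cell we average the responses and clip to $[-1,1]$, using $0$ on empty cells. Consider a cell of mass $\pi$ that contains $\nu$ sample points. Given $\nu\ge1$, the average is unbiased for the $\mu$-mean of $f$ on the cell, with variance at most $2/\nu$. The claim follows from $\pi\E[2\cdot\one\{\nu\ge1\}/\nu]\le4/n$ and $\pi(1-\pi)^n\le1/n$.

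(b) Let $g_\Part$ be the histogram computed from the first half of the sample, and condition on that half. Choose a dyadic $\widehat\Part$ that minimizes $\sum(y_i-g_\Part(x_i))^2+8|\Part|$, where the sum runs over the other $n'=\lfloor n/2\rfloor$ points. Put $D_\Part=\frac14\sum[(y_i-g_\Part(x_i))^2-\xi_i^2]$. Since $|g_\Part-f|\le2$,
\[
\E e^{-D_\Part}=\Big(\int e^{-(g_\Part-f)^2/8}\mu\Big)^{n'}\le e^{-n'\|g_\Part-f\|_\mu^2/16}.
\]
The tree of $\Part$ has at most $2|\Part|$ nodes and a prefix code with one bit per node, so $\sum_\Part e^{-2|\Part|}\le1$. Hence $\E\sum_\Part\exp(n'\|g_\Part-f\|_\mu^2/16-D_\Part-2|\Part|)\le1$. Keeping only the term $\widehat\Part$ and applying Jensen's inequality gives
\[
\frac{n'}{16}\E\|g_{\widehat\Part}-f\|_\mu^2\le\E\big[D_{\widehat\Part}+2|\widehat\Part|\big]\le\min_\Part\Big\{\frac{n'}4\|g_\Part-f\|_\mu^2+2|\Part|\Big\}.
\]
Now average over the first half and use (a).
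\end{proof}

We use two standard lower bounds~\cite[Chapter 2]{Tsy}. Under a common design $\mu$, the Kullback--Leibler divergence between the samples generated by $f$ and $g$ is $n\|f-g\|_\mu^2/2$.
\begin{itemize}
\item \emph{Assouad.} If the sets $\{g_j\ne0\}$ are disjoint and $n\|g_j\|_\mu^2\lesssim1$, then every estimator has maximal risk $\gtrsim\sum_j\|g_j\|_\mu^2$ over the functions $f_0+\sum_j\pm g_j$.
\item \emph{Fano.} If $J\ge16$ laws are each within divergence $\frac14\log J$ of a common law, then every test between them has average error at least $1/2$.
\end{itemize}

\begin{lemma}\label{lem:bumps}
Let $g_1,\dots,g_K\in W^{1,p}(\Omega)$ satisfy $|g_j|\le1$ and $\sum_jI_p(g_j)\lesssim1$, and let the sets $\{g_j\neq0\}$ be disjoint. Then $R_n(\mu)\gtrsim\sum_j\min\{\|g_j\|_\mu^2,1/n\}$.
\end{lemma}

\begin{proof}
Scale each $g_j$ down so that its squared norm is at most $1/n$, and then scale all of them by a small constant. Every sum $\sum_j\pm g_j$ now lies in $\F_p(\mu)$, and Assouad's bound applies.
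\end{proof}

The following scales are used in all the proofs:
\begin{equation}\label{eq:scales}
r=n^{-1/(d+2)},\qquad \varepsilon=L^{-2/(d+2)},\qquad w=\varepsilon r,\qquad \Delta=Lw=r\varepsilon^{-d/2}.
\end{equation}
They satisfy $nr^{d+2}=n\Delta^2w^d=1$. We claim that the estimator $\fhat$ of Lemma~\ref{lem:hist}(b) satisfies
\begin{equation}\label{eq:crude}
r^2\lesssim R_n(\mu)\le R_n(\fhat,\mu)\lesssim\Delta^2\qquad\text{for all }\mu\in\M_b .
\end{equation}
For the last inequality, use dyadic cubes of side $\asymp w$. The Poincar\'e inequality and~\eqref{eq:unweighted} give $\A_\mu\lesssim L^2w^2+1/(nw^d)=2\Delta^2$.

For the first inequality, divide $\Omega$ into cubes $Q$ of side $\asymp r$, and let $g_Q(x)=\operatorname{dist}(x,\R^d\setminus Q)$. The total energy is at most $\mu_{\max}$, and $\|g_Q\|_\mu^2\lesssim1/n$. Since $\mu\le\mu_{\max}$, half of the mass lies at distance $\gtrsim r$ from the faces of the cubes. Thus $\sum_Q\|g_Q\|_\mu^2\gtrsim r^2$, and Lemma~\ref{lem:bumps} applies.

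As $\Delta^2/r^2=b^{-4d/(p(d+2))}$, the upper bound in Theorem~\ref{thm:generic} follows from~\eqref{eq:crude}.

\section{Proof of Lemma~\ref{lem:hide}}

Fix an estimator $\fhat$ that uses $n$ labeled and $N$ unlabeled points. Under the fixed design $\bar\mu$, the unlabeled points are only a source of randomness, which cannot reduce a convex risk. So by (i), some $h\in\mathcal H$ has $\E_h\|\fhat-h\|_{\bar\mu}^2\ge S$. Fix this $h$, and let $\Part$ be given by (ii).

\paragraph{The densities}
Consider the points that have a neighborhood as in the definition of admissibility. Let $G$ be the open set of those where $\nabla h\ne0$, and $F$ the open set of those where $h$ is locally constant. Given $\eta>0$ and a table $U=(U_{i,j})_{0\le i\le d,\,j\in\mathbb Z}$ with entries in $[0,1)$, put
\[
a_i(t)=\big(t/\eta+U_{i,\lfloor t/\eta\rfloor}\big)\bmod 1 .
\]
Define $m'$ by $(1-m')^d=1-m$, so that $m'\ge m/d$. Writing $x^{(i)}$ for the coordinates of $x$, set
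\[
\chi(x)=\one\{a_0(h(x))<m(x)\}\ \text{ on }G,\qquad
\chi(x)=\max_{1\le i\le d}\one\{a_i(x^{(i)})<m'(x)\}\ \text{ on }F .
\]
When $d=1$, set $\chi=1/2$ on $F$ instead. We record two properties.
\begin{itemize}
\item[(A)] As $\eta\to0$, with arbitrary tables, $\chi\to m$ and $\one\{a_i(x^{(i)})<m'\}\to m'$ weak-$*$ in $L^\infty$. Indeed, $a_i$ is equidistributed on each interval $[j\eta,(j+1)\eta)$, and $h$ is a local coordinate on $G$.
\item[(B)] If the entries of $U$ are independent and uniform, then $\E\chi(x)=m(x)$. For almost every finite tuple of points, the values of $\chi$ at these points are independent once $\eta$ is small, because they involve different entries of $U$.
\end{itemize}

The function $\chi$ is continuous almost everywhere, hence Riemann integrable. So there is a $C^\infty$ function $\tilde\chi$ with $\chi\le\tilde\chi\le1$ and $\int(\tilde\chi-\chi)\le\eta$. Let
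\[
\mu=(b+\tilde\chi)/Z,\qquad Z=\textstyle\int(b+\tilde\chi).
\]
By (A), $Z\to\bar Z=\int(b+m)\in(1/4,3/4]$, uniformly in $U$. Hence $\mu\in\M_b$ for small $\eta$.

\paragraph{The risk of $\fhat$ is large}
Let $\tau(t)=2\int_0^t\one\{a_0\ge1/2\}$ and $f=\tau\circ h$. Then $|f-h|\le\eta$ and $|\nabla f|\le2|\nabla h|$. Since $m\le1/2$, we have $\nabla f=0$ almost everywhere on $\{\chi>0\}$. Therefore
\[
I_p(f)\le16\cdot2^p\int(b+\tilde\chi-\chi)^2|\nabla h|^p\le\tfrac12+o(1),
\]
and $f\in\F_p(\mu)$ for small $\eta$. With $\phi$ the standard normal density and $x_0$ the test point,
\[
\E\|\fhat-f\|_\mu^2=\int\big(\fhat(x_0)-f(x_0)\big)^2\prod_{k=1}^n\phi\big(y_k-f(x_k)\big)\prod_{k=0}^{n+N}\mu(x_k)\,dx\,dy .
\]
Bound $\mu$ below by $(b+\chi)/(\bar Z+o(1))$. Bound each factor involving $f$ below by its infimum over values within $\eta$ of $h$. Then average over a uniformly random table. By (B), the averaged integrand converges almost everywhere to the integrand for the pair $(\bar\mu,h)$. Fatou's lemma shows that for every small $\eta$, some table gives a density $\mu_\eta$ with
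\begin{equation}\label{eq:large}
R_n(\fhat,\mu_\eta)\ge S/2 .
\end{equation}

\paragraph{The minimax risk is small}
Take any sequence $\eta\to0$ and any $u_\eta\in\F_p(\mu_\eta)$. By~\eqref{eq:unweighted}, a subsequence converges weakly in $W^{1,p}$ and strongly in $L^p$ to some $u$ with $\|\nabla u\|_{L^p}\le L$. Also $\int\chi|\nabla u_\eta|^p\le2$, since $\chi\le2\chi^2\le2\mu_\eta^2$.

Let $V$ be a smooth vector field with compact support in $G$ and with $V\cdot\nabla h=0$. Locally $\chi$ is a function of $h$, so $\operatorname{div}(\chi V)=\chi\operatorname{div}V$ in the sense of distributions. By (A),
\[
\int\chi\,V\cdot\nabla u_\eta=-\int\chi\,u_\eta\operatorname{div}V\ \longrightarrow\ -\int m\,u\operatorname{div}V=\int m\,V\cdot\nabla u .
\]
By H\"older's inequality and (A), the limit is at most $2^{1/p}(\int m|V|^{p'})^{1/p'}$, where $p'=p/(p-1)$. Taking the supremum over $V$ gives $\int_Gm|\nabla^hu|^p\le2$.

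On $F$, repeat this argument for $i=1,2$, with $x^{(i)}$ in place of $h$ and $\one\{a_i(x^{(i)})<m'\}\le\chi$ in place of $\chi$. This controls every partial derivative and yields $\int_Fm|\nabla u|^p\lesssim1$. For $d=1$, the same bound follows from weak lower semicontinuity.

Thus $u/C\in\mathcal U(h)$. Since $\mu_\eta\to\bar\mu$ weak-$*$ and $u_\eta\to u$ in $L^2$, along the subsequence we have
\[
\limsup\A_{\mu_\eta}(u_\eta,\Part)\le\A_{\bar\mu}(u,\Part)\lesssim T .
\]
The sequence was arbitrary, so Lemma~\ref{lem:hist}(a) gives $\limsup_{\eta\to0}R_n(\mu_\eta)\lesssim T$. Together with~\eqref{eq:large}, this proves the lemma. \qed

\section{Proof of Theorem~\ref{thm:one}}

\subsection{Upper bound}

Fix $\mu\in\M_b$ and $f\in\F_p(\mu)$, and write $R=R_n(\mu)$. Going from left to right, cut $\Omega$ into $K+1$ intervals. Choose them so that $\min_a\int(f-a)^2\mu$ equals $1/n$ on each of the first $K$, and is at most $1/n$ on the last. Group the first $K$ intervals into $\lfloor K/2\rfloor$ consecutive pairs. For a pair with union $[\alpha,\alpha']$, define
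\[
g(x)=\frac12\min\Big\{2,\ \int_\alpha^x|f'|,\ \int_x^{\alpha'}|f'|\Big\}\quad\text{on }[\alpha,\alpha'],
\]
and $g=0$ elsewhere. These functions have total energy at most $I_p(f)\le1$.

Either the first integral is the smaller one throughout the left interval, or the second is the smaller one throughout the right interval. Accordingly, $2g\ge|f-f(\alpha)|$ on the left interval, or $2g\ge|f-f(\alpha')|$ on the right one. In both cases $\|g\|_\mu^2\ge1/(4n)$. Lemma~\ref{lem:bumps} and~\eqref{eq:crude} now give $K+1/r\lesssim nR$.

Start from the dyadic intervals of length $\asymp r$. Repeatedly bisect those with a cut point in their interior, until their length is at most $v=\max\{r/L,1/n\}$. Since $L\le1/b$, the number of cells is $\lesssim1/r+K\log\min\{1/b,n\}$.

The cells without an interior cut point have total error at most $(K+1)/n$. There are at most $K$ other cells. Their total error is $\lesssim v^2L^2=r^2$ if $v=r/L$, and $\lesssim K/n$ if $v=1/n$. So $\A_\mu(f,\Part)\lesssim R\log\min\{1/b,n\}$, and Lemma~\ref{lem:hist}(b) completes the proof.

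\subsection{Lower bound}

Since $\Pi\ge1$ and $\M_b$ grows as $b$ decreases, we may replace $b$ by $\max\{b,n^{-1/2}\}$ and assume that it is below a small constant. Let $J=\lfloor L^{1/p}\rfloor$, so that $16\le J\le L/4$ and $\log J\asymp\Lambda$.

Divide $\Omega$ into blocks of length $\ell=1/\lceil1/r\rceil$, and each block into $J$ equal slots. A function $h\in\mathcal H$ vanishes outside one slot in each block. On that slot it is a trapezoid of height $\delta=c\ell\sqrt{J\log J}$, with two ramps of length $\ell/L$. Take $m\equiv1/2$, so that $\bar\mu$ is uniform. We have $\delta\le crJ\le c$ and
\[
b^2\int|h'|^p=2c^p(J\log J)^{p/2}/L\le2c^p,
\]
so $h$ is admissible for small $c$.

Choose the slots independently and uniformly, and condition on all blocks but one. Each of the $J$ remaining hypotheses is within divergence $n\delta^2\ell/(2J)\le c^2\log J$ of the hypothesis with that block empty. Any two of them are at squared distance at least $\delta^2\ell/J$ on the block. Applying Fano's bound and summing over the blocks gives condition (i) of Lemma~\ref{lem:hide} with $S\asymp\delta^2/J\asymp r^2\Lambda$.

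For condition (ii), cut each block into its two ramps and at most three intervals on which $h$ is constant. For $u\in\mathcal U(h)$, the integral of $|u'|^2$ over all the latter intervals is $\lesssim1$, so their error is $\lesssim r^2$. The ramps have error $\lesssim(r/L)^2L^2=r^2$. There are $\lesssim1/r$ cells, so $T\asymp r^2$. Lemma~\ref{lem:hide} gives $\Pi\gtrsim\Lambda$. \qed

\section{Proof of the lower bounds in Theorems~\ref{thm:generic} and~\ref{thm:two}}

Since $\Pi\ge1$, we may assume that $b$ is below a small constant. We treat both theorems together, with the parameters
\[
(\theta,\lambda)=(\varepsilon^p,1)\ \text{ for Theorem~\ref{thm:generic}},\qquad
(\theta,\lambda)=(b,\Lambda)\ \text{ for Theorem~\ref{thm:two}}.
\]
As $\varepsilon^p=b^{4/(d+2)}$, in both cases $b\le\theta\le1/2$ and $\lambda w^2\lesssim r^2$. Below, $s\ge r$ denotes a length that is at most $r$ times a fixed power of $1/b$. By taking $C_0$ large, we may assume that $s$, $\Delta$ and $sL^d$ are small.

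\subsection{The construction}

In describing the geometry, we measure lengths in units of $w$. Integrals and gradients always refer to the original units. We need a hypersurface $\Sigma\subset\R^d$ with a signed distance $\zeta$, such that:
\begin{itemize}
\item the normal coordinates $(z,\zeta)$, $z\in\Sigma$, are locally bi-Lipschitz on $\{|\zeta|\le20\}$, with uniform constants;
\item the set $\{|\zeta|\le5\}$ fills at most half of $\Omega$;
\item $\Sigma$ contains disjoint flat $(d-1)$-dimensional balls of radius $10$, called \emph{pads}, of which $\asymp w^{-d}$ lie in $\Omega$ at distance at least $20$ from its boundary.
\end{itemize}

\paragraph{Case $d\ge3$:}
Start from the periodic hypersurface $\{\cos x^{(1)}+\cos x^{(2)}+\cos x^{(3)}=0\}$. It is smooth and connected, and each of its two sides is connected. Flatten it near one point in each period, and dilate it by a large constant.

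\paragraph{Case $d=2$:}
Let $\ell=1/\varepsilon$. Join the segments $[0,\ell]\times\{100j\}$, $j\in\mathbb Z$, into one curve, using half-circles placed alternately on the right and on the left. Let $\Sigma$ consist of the translates of this curve by multiples of $(3\ell,0)$. Each region between two consecutive curves is a wide vertical strip with horizontal teeth on both sides. Give $\zeta$ alternating signs on these regions, and place a pad every $100$ units along the straight segments.

\paragraph{The functions}
On each pad, use Euclidean coordinates $z=(z_1,z')$ with origin at its center, and let
\[
\beta(z)=\min\{4,\ 2(5-|z|)_+\}.
\]
For Theorem~\ref{thm:generic}, let $\rho\equiv1$. For Theorem~\ref{thm:two}, let
\[
\rho(z)=\min\{1,\ b+\operatorname{dist}(z,E)\},\qquad E=\{z:\ z_1=0,\ |z'|\le1\}.
\]
Outside the pads, put $\beta=0$ and $\rho=1$. Given a sign $\omega=\pm1$ for each pad, define
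\[
h_\omega=\delta\cdot\operatorname{clip}_{[0,1]}\Big(\frac12+\frac{\zeta-\omega\beta(z)}{\rho(z)}\Big)\ \text{ on }\{|\zeta|\le5\},\qquad\delta=\frac{c\Delta}{\sqrt\lambda}.
\]
Extend it by $0$ on $B_-=\{\zeta\le-5\}$ and by $\delta$ on $B_+=\{\zeta\ge5\}$. We call $\{0<h_\omega<\delta\}$ the \emph{layer}. It has thickness $\rho$ and is centered at height $\omega\beta$.

\paragraph{The weight}
The \emph{island} of a pad is the set $\{|z|<3,\ |\zeta|<4-\rho/2\}$. For Theorem~\ref{thm:two} only, the pad also has a \emph{neck} $\{\operatorname{dist}(z,E)<b,\ |\zeta|<5\}$. Call a point \emph{light} if $|\zeta|<\beta+\rho/2$ and it lies in no island or neck. Call all other points \emph{heavy}. Put $m=\theta$ at light points and $m=1/2$ at heavy points. This weight does not depend on $\omega$, and it satisfies $\int m\ge1/4$ and $\bar\mu\asymp m$.

\subsection{Condition (i) of Lemma~\ref{lem:hide}}

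In the layer, $|\nabla h_\omega|\lesssim\delta/(w\rho)$. The average of $\rho^{1-p}$ over $\Sigma$ is $\lesssim\lambda$, because $\rho\ge\min\{1,b+|z_1|\}$ on each pad. Hence
\[
b^2\int|\nabla h_\omega|^p\lesssim\lambda(\delta/\Delta)^p=c^p,
\]
and $h_\omega$ is admissible for small $c$.

Changing one sign changes $h_\omega$ only above and below that pad, on a set of volume $\asymp w^d$. The change is at most $\delta$, with equality on the island. Since $n\delta^2w^d\le c^2$, Assouad's bound gives (i) with
\begin{equation}\label{eq:S}
S\asymp\delta^2\asymp\Delta^2/\lambda .
\end{equation}

\subsection{Condition (ii) of Lemma~\ref{lem:hide}}

Fix $h=h_\omega$. We construct a partition that depends only on $h$, and bound its error for an arbitrary $u\in\mathcal U(h)$. By H\"older's inequality,
\begin{equation}\label{eq:budget}
\int_{\rm heavy}|\nabla^hu|^2\lesssim1,\qquad\int|\nabla^hu|^2\le\theta^{-2/p},\qquad\int|\nabla u|^2\le L^2 .
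\end{equation}

\paragraph{The boundary}
Each estimate below involves only points within distance $Cs$ of the cell concerned. We therefore first cover the points within $Cs$ of $\partial\Omega$ by grid cubes of side $\asymp r/L$, and make these cubes cells. Their error is $\lesssim r^2$, and their number is $\lesssim s(L/r)^d\le r^{-d}$. They contribute $\lesssim r^2$ to $\A_{\bar\mu}$, and we ignore the boundary from now on.

\paragraph{The regions $B_\pm$}
We use the following Poincar\'e inequality. Let $M$ be a fixed smooth, connected, lattice-periodic submanifold of $\R^d$, closed as a subset and possibly with boundary, and scale it by $w$. For every cube $Q$ of side $s\ge w$,
\begin{equation}\label{eq:periodic}
\min_a\int_{M\cap Q}(u-a)^2\lesssim s^2\int_{M\cap CQ}|\nabla_Mu|^2 .
\end{equation}
To see this, choose a bounded connected Lipschitz piece of $M$ whose lattice translates cover $M$, with neighboring translates overlapping. The Poincar\'e inequality on each translate controls the deviation of $u$ from its mean there, and also the differences between neighboring means. The discrete Poincar\'e inequality on a box of $\mathbb Z^d$, applied to these means, gives~\eqref{eq:periodic}.

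For $d\ge3$, partition $B_-$ by cubes of side $r$ and apply~\eqref{eq:periodic}. For $d=2$, cut each component of $B_-$ by horizontal bands of height $r$. Each piece contains a rectangle of height $r$ and width $\asymp r$, and each horizontal slice of the piece is an interval of length $\lesssim r$. Integrating along the slices shows that the piece has Poincar\'e constant $\lesssim r^2$. In both cases we obtain $\lesssim r^{-d}$ cells and a function $v$, constant on each of them, with
\begin{equation}\label{eq:backbone}
\int_{B_-}(u-v)^2\lesssim r^2\int_{B_-}|\nabla u|^2\lesssim r^2 .
\end{equation}

\paragraph{The rest of $\{h=0\}$}
Let $W=\{h=0\}\setminus B_-$, and let $\Phi(z,\zeta)=(z,\zeta-10)$. This map sends $\{|\zeta|<5\}$ into $B_-$, with Jacobian $\asymp1$. Assign each $x\in W$ to the cell of $\Phi(x)$. By~\eqref{eq:backbone}, the error on $W$ is $\lesssim r^2$ provided that
\begin{equation}\label{eq:attach}
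\int_Wm\,(u-u\circ\Phi)^2\lesssim r^2 .
\end{equation}
The segment from $x$ to $\Phi(x)$ lies in $\{h=0\}$, where $\nabla^hu=\nabla u$. Integrating along these segments and using~\eqref{eq:budget},
\begin{equation}\label{eq:segments}
\int_W(u-u\circ\Phi)^2\lesssim w^2\theta^{-2/p}.
\end{equation}
For Theorem~\ref{thm:generic}, the right side equals $r^2$, which proves~\eqref{eq:attach}.

For Theorem~\ref{thm:two}, inequality~\eqref{eq:segments} shows that the light points contribute $\lesssim w^2$ to~\eqref{eq:attach}. For a heavy point of $W$ outside the islands, the whole segment is heavy, so these points also contribute $\lesssim w^2$.

It remains to treat the island $O$ of a pad with $\omega=+1$. Its image under $\Phi$ lies in the cylinder $O'=\{|z|<3,\ -15\le\zeta\le-5\}$. Both sets are heavy and uniformly bi-Lipschitz to a cylinder, so they have Poincar\'e constants $\lesssim w^2$. We connect them by the curves
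\[
t\mapsto(z_1,z',\zeta)=\big(\alpha\max\{b,|t|\},\ z',\ -4+t\big),\qquad|t|\le2,
\]
indexed by $|\alpha|<1$ and $|z'|<1$. These curves lie in $\{h=0\}$. They are also heavy: either $|z_1|<b$, and the point is in the neck, or $|t|>|z_1|\ge(b+|z_1|)/2\ge\rho/2$. They lie in $O$ for $t\in[1,2]$, and in $O'$ for $t\in[-2,-1]$.

The Jacobian of the parametrization by $(\alpha,z',t)$ is proportional to $\max\{b,|t|\}$, and $\int_{-2}^2dt/\max\{b,|t|\}\lesssim\Lambda$. Apply the Cauchy--Schwarz inequality with this weight along each curve, and average over the curves. The averages $a$ and $a'$ of $u$ over the two end portions then satisfy
\[
w^d(a-a')^2\lesssim\Lambda w^2\int_{\rm curves}|\nabla u|^2 ,
\]
where the integral is over the region swept out by the curves. Each end portion has volume $\asymp w^d$. The Poincar\'e inequalities on $O$ and $O'$ therefore give
\[
\int_O(u-u\circ\Phi)^2\lesssim w^2\int_{O\cup O'}|\nabla u|^2+\Lambda w^2\int_{\rm curves}|\nabla u|^2 .
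\]
By~\eqref{eq:budget}, the sum over the pads is $\lesssim\Lambda w^2\lesssim r^2$. This proves~\eqref{eq:attach}.

The set $\{h=\delta\}$ is treated symmetrically, using $B_+$. So everything outside the layer contributes $\lesssim r^2$ to $\A_{\bar\mu}$.

\paragraph{The layer for $d=2$}
Assign each point $x$ of the layer to the cell of $\Phi(x)$. The layer is light, so by~\eqref{eq:budget} and~\eqref{eq:backbone} its error is
\[
\lesssim\theta(w^2L^2+r^2)\lesssim\varepsilon^{p-2}r^2\le r^2 .
\]
Thus (ii) holds with $T\asymp r^2$. With~\eqref{eq:S}, this proves Theorem~\ref{thm:generic} in the plane.

\paragraph{The layer for $d\ge3$}
Parametrize the layer by $(z,t)\in\Sigma\times(0,1)$, through $\zeta=\omega\beta(z)+(t-\frac12)\rho(z)$, and let $u_t(z)$ be the value of $u$ at this point. Then $h=\delta t$, and the volume element is $\asymp w\rho\,dz\,dt$, where $dz$ is surface measure. Since $\beta$ and $\rho$ are uniformly Lipschitz,
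\[
|\nabla_\Sigma u_t|\lesssim|\nabla^hu|,\qquad|\partial_tu_t|\le w\rho\,|\nabla u| .
\]
Moreover, $m\rho\le\theta$ throughout the layer. Indeed, $m=\theta$ outside the necks, and $\rho<2b$ inside them.

Let $\Sigma_0$ be $\Sigma$ with the ball $\{|z|<2\}$ removed from each pad. It is connected because $d-1\ge2$, and $\rho=1$ on it. Partition $\Sigma_0$ by cubes of side $s$, and assign each removed point $(z_1,z')$ to the cell of $(z_1+4,z')$. Along the segment joining these two points, $\int dz_1/\rho\lesssim\lambda$. By~\eqref{eq:periodic} and the Cauchy--Schwarz inequality, the resulting cells $Q\subset\Sigma$ satisfy, for almost every $t$,
\[
\sum_Q\min_a\int_Q(u_t-a)^2\,dz\lesssim(s^2+\lambda w^2)\int_\Sigma\rho\,|\nabla_\Sigma u_t|^2\,dz\lesssim s^2\int_\Sigma\rho\,|\nabla_\Sigma u_t|^2\,dz .
\]

Now cut $(0,1)$ into $k$ equal intervals, and partition the layer into the product cells. The variance on a product is at most the sum of the averaged variances in the two factors. So the error on the layer is
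\[
\lesssim\theta w\iint\Big(s^2\rho\,|\nabla_\Sigma u_t|^2+k^{-2}|\partial_tu_t|^2\Big)dz\,dt
\ \lesssim\ \theta s^2\int|\nabla^hu|^2+\frac{\theta w^2}{k^2}\int|\nabla u|^2 .
\]
There are $\lesssim ks^{-d}$ product cells. By~\eqref{eq:budget}, condition (ii) holds with
\begin{equation}\label{eq:layer}
T\asymp r^2+\theta^{1-2/p}s^2+\frac{\theta\Delta^2}{k^2}+\frac{k}{ns^d}.
\end{equation}

\subsection{Choice of parameters}

For Theorem~\ref{thm:generic}, take $s=r\varepsilon^{1-p/2}$ and $k=\lceil\varepsilon^{(p-d)/2}\rceil$. The second and third terms of~\eqref{eq:layer} are at most $r^2$. The last is
\[
r^2k\,\varepsilon^{d(p-2)/2}\le r^2\big(1+\varepsilon^{(p(d+1)-3d)/2}\big)\le2r^2,
\]
since $p\ge3d/(d+1)$. Lemma~\ref{lem:hide} and~\eqref{eq:S} give $\Pi\gtrsim\Delta^2/r^2=b^{-4d/(p(d+2))}$.

For Theorem~\ref{thm:two}, define $q\ge1$ by $q^{d+3}=b\Delta^2/r^2=b^{-(d-2)/(d+2)}$. Take $s=r\sqrt q$ and $k=\lceil q^{(d+2)/2}\rceil$. Every term of~\eqref{eq:layer} is then $\lesssim qr^2$, so
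\[
\Pi\gtrsim\frac{\Delta^2}{\Lambda qr^2}=\Lambda^{-1}b^{-\frac{2d}{d+2}+\frac{d-2}{(d+2)(d+3)}}=\Lambda^{-1}b^{-\frac{2d+1}{d+3}} .
\]
This proves both lower bounds. \qed

\section{Proof of the upper bound in Theorem~\ref{thm:two}}\label{app:upper}

Fix $\mu\in\M_b$ and $f\in\F_2(\mu)$, and write $R=R_n(\mu)$. Let $K=\lceil C_1nR\rceil$, where the constant $C_1$ is chosen below. Let $s$ be a power of $1/2$ within a factor $2$ of $\Lambda\sqrt{K/n}$. By~\eqref{eq:crude} and $n\ge b^{-C_0}$, we have $r\lesssim s\le1$. In particular, $s^{-d}\lesssim nr^2\lesssim nR$.

\subsection{The function $f$ is locally close to few values}

Let $Q$ be a dyadic cube of side $s$. Let $Q^*=3Q\cap\Omega$, and let $\bar f_Q$ be the Lebesgue mean of $f$ on $Q^*$. For an open interval $I$, define the tent function $\psi_I(t)=\operatorname{dist}(t,\R\setminus I)$.

Starting at $\bar f_Q$ and moving outward in both directions, cut $[-1,1]$ into intervals $I$ with
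\[
\int_Q\psi_I(f)^2\mu=1/n .
\]
Call these intervals \emph{full}. The integral is continuous in the endpoints of $I$, so the process leaves at most one further interval on each side, on which the integral is less than $1/n$. Let $k_Q$ be the total number of intervals. We claim that
\begin{equation}\label{eq:levels}
\sum_Qk_Q\lesssim nR .
\end{equation}

Since $s^{-d}\lesssim nR$, it suffices to show that there are fewer than $3^dK$ full intervals in all. Suppose not. Sorting the cubes by their position modulo $3$, we find $K$ full pairs $(Q,I)$ in which distinct cubes have disjoint enlargements $Q^*$. Let $\varphi_Q(x)=(1-\operatorname{dist}(x,Q)/s)_+$. For each of these pairs, define
\[
\gamma=n\int_{Q^*}\varphi_Q^{2\Lambda}\psi_I(f)^2\mu\ge1,\qquad
a=n\int_{Q^*}\psi_I(f)^2\mu,\qquad
g=\gamma^{-1/2}\varphi_Q^\Lambda\,\psi_I(f).
\]
The sets $\{g\ne0\}$ are disjoint, $|g|\le1$, and $\|g\|_\mu^2=1/n$. H\"older's inequality gives
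\[
n\int_{Q^*}\varphi_Q^{2\Lambda-2}\psi_I(f)^2\mu\le\gamma^{1-1/\Lambda}a^{1/\Lambda},
\]
and hence
\[
I_2(g)\le2\int_{Q^*\cap\{f\in I\}}|\nabla f|^2\mu^2+\frac{2\mu_{\max}\Lambda^2}{ns^2}\,a^{1/\Lambda}.
\]

The first terms sum to at most $2$. For the second terms, note that $\psi_I(f)\le|f-\bar f_Q|\,\one\{f\in I\}$. The Poincar\'e inequality on $Q^*$ and~\eqref{eq:unweighted} give $\sum a\lesssim ns^2b^{-2}\lesssim K\Lambda^2b^{-2}$. By concavity, and because $b^{-1/\Lambda}=e$,
\[
\sum a^{1/\Lambda}\le K\big(C\Lambda^2b^{-2}\big)^{1/\Lambda}\lesssim K .
\]
Since $ns^2\asymp\Lambda^2K$, we obtain $\sum I_2(g)\lesssim1$, with a constant that does not depend on $C_1$. Lemma~\ref{lem:bumps} yields $R\gtrsim K/n\ge C_1R$, which is false for large $C_1$. This proves~\eqref{eq:levels}.

\subsection{A good dyadic partition exists}

Fix $Q$, and let $D_Q=ns^2\int_Q|\nabla f|^2$. Split $Q$ into $j^d$ equal cubes, where $j$ is a power of two, and let $e_Q(j)$ be their total error. The Poincar\'e inequality gives
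\begin{equation}\label{eq:first}
n\,e_Q(j)\lesssim D_Q/j^2 .
\end{equation}

For a second bound, let $\psi$ be the sum of the $k_Q$ tents of $Q$, and let $\Psi$ be a primitive of $\psi$. The cut points divide any interval $[t,t']\subset[-1,1]$ into at most $k_Q$ pieces. On a piece of length $l$, the integral of $\psi$ is at least $l^2/4$. By the Cauchy--Schwarz inequality,
\[
(t-t')^2\le4k_Q\,|\Psi(t)-\Psi(t')| .
\]
Also, since $\mu\ge b$ and $\int_Q\psi(f)^2\mu\le k_Q/n$,
\[
\int_Q|\nabla(\Psi\circ f)|=\int_Q\psi(f)\,|\nabla f|\le\Big(\frac{k_Q}{nb}\Big)^{1/2}\Big(\int_Q|\nabla f|^2\Big)^{1/2}.
\]
Write the variance of $f$ on each small cube as half the average of $(f(x)-f(x'))^2$ over pairs of points. The last two displays and the $L^1$ Poincar\'e inequality for $\Psi\circ f$ then give
\begin{equation}\label{eq:second}
n\,e_Q(j)\lesssim nk_Q\,\frac sj\int_Q|\nabla(\Psi\circ f)|\le\frac1j\Big(\frac{k_Q^3D_Q}{b}\Big)^{1/2}.
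\end{equation}

Take the geometric mean of~\eqref{eq:first} and~\eqref{eq:second}, with weights $\frac{d-1}{d+1}$ and $\frac2{d+1}$. This yields
\[
n\,e_Q(j)\lesssim N_Q^{\frac{d+3}{d+1}}\,(j^d)^{-\frac2{d+1}},\qquad\text{where }N_Q=\Big(\frac{k_Q^3D_Q^d}{b}\Big)^{\frac1{d+3}} .
\]
For each $Q$, choose $j$ with $j^d\asymp1+N_Q$, so that $n\,e_Q(j)+j^d\lesssim1+N_Q$. The resulting partition $\Part$ is dyadic. By~\eqref{eq:unweighted}, we have $\sum_QD_Q\le ns^2b^{-2}\lesssim\Lambda^2b^{-2}nR$. H\"older's inequality and~\eqref{eq:levels} now give
\[
n\A_\mu(f,\Part)\lesssim s^{-d}+b^{-\frac1{d+3}}\Big(\sum_Qk_Q\Big)^{\frac3{d+3}}\Big(\sum_QD_Q\Big)^{\frac d{d+3}}
\lesssim\Lambda^{\frac{2d}{d+3}}\,b^{-\frac{2d+1}{d+3}}\,nR .
\]
This holds for every $\mu\in\M_b$ and every $f\in\F_2(\mu)$, so Lemma~\ref{lem:hist}(b) completes the proof. \qed

\end{document}
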